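\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathcal H_{\sup}^{c}}
\newcommand{\Hi}{\mathcal H_{\inf}^{\chi}}
\newcommand{\F}{\mathcal F_{\inf}^{c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Super}{Super}

\title{Almost Sure Existence of the Value for Zero-Sum Impulse Controls Games with Distinct Fixed Costs in Gaussian and Poisson Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infinite horizon zero-sum deterministic game in which both players use impulse controls, when the drift and the running gain are drawn at random and revealed before play. Impulses lie in convex cones and have continuous coercive costs. The two fixed costs must differ, and the maximizer's may be zero. The player with the smaller fixed cost pays a proportional variable cost, and the variable cost of the other grows at most proportionally along rays. Loops of zero net cost are allowed. We prove, in every dimension, that almost surely the Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequality (QVI) has a unique bounded continuous viscosity solution and the game has a value. The environment is a local average either of a bounded Lipschitz function of a Gaussian field, whose kernel has a logarithmic modulus of continuity under dilations, or of a bounded finite range function of a marked Poisson process, Lipschitz in each point. The conclusion can fail for equal fixed costs. It can also fail in a periodic environment, which disproves the uniqueness theorem stated by El Asri, Lalioui and Mazid for their new HJBI QVI.
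\end{abstract}

\section{Introduction}

The first question about a zero-sum differential game, in the sense of R. Isaacs \cite{I65}, is whether it has a value. With the strategies of R.J. Elliott and N.J. Kalton \cite{EK72} and the viscosity solutions of M.G. Crandall and P.L. Lions \cite{CL83}, L.C. Evans and P.E. Souganidis \cite{ES84} reduced this question to uniqueness for an HJBI equation; see also \cite{BC97}. Impulse controls lead to quasi-variational inequalities \cite{BL84}. Deterministic problems in which one player uses impulses were treated by G. Barles \cite{B85}, J.M. Yong \cite{Y94} and N. El Farouq et al \cite{ElBB10}.

Here both players use impulses. The maximizer, $player-\xi$, chooses $u=(\tau_m,\xi_m)_{m\ge1}$, and the minimizer, $player-\eta$, chooses $v=(\rho_j,\eta_j)_{j\ge1}$. The state in $\R^n$ solves
\begin{equation}\label{state}
y_x(t)=x+\int_0^tb(y_x(s))\,ds+\sum_{\tau_m\le t}\iota_m\xi_m+\sum_{\rho_j\le t}\eta_j .
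\end{equation}
We set $\iota_m=0$ if $\tau_m$ is one of the times $\rho_j$, and $\iota_m=1$ otherwise, so the minimizer has priority. The payoff is
\begin{equation}\label{payoff}
J(x;u,v)=\int_0^\infty f(y_x(t))e^{-\lambda t}dt-\sum_m\iota_mc(\xi_m)e^{-\lambda\tau_m}+\sum_j\chi(\eta_j)e^{-\lambda\rho_j}.
\end{equation}
We call $E=(b,f)$ the \emph{environment}.

The difficulty with two impulse players is that they may answer each other indefinitely, in almost no time and at no net cost. Existing results exclude this by hypothesis. For stochastic games, A. Cosso \cite{C13} and B. El Asri and S. Mazid \cite{ElM18} assume an inequality of the form
\[
c(\xi_1+\eta+\xi_2)\le c(\xi_1)-\chi(\eta)+c(\xi_2)-h_0,\qquad h_0>0,
\]
which requires every impulse of the minimizer to be available to the maximizer. M. Perninge \cite{P24,P25} allows state dependent costs. He assumes that impulses cannot push the state outwards beyond a fixed ball, and that almost closed loops of impulses have a net cost bounded away from zero.

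Our starting point is the paper of B. El Asri, H. Lalioui and S. Mazid \cite{ELM21}, which sought to do without such conditions. For a maximizer with proportional costs, they replace his obstacle by a differential term. They state that the resulting \emph{new HJBI QVI} has a unique bounded continuous solution for every bounded Lipschitz environment. We show in Proposition \ref{periodic} that this is false: in a periodic environment, an exchange of impulses can run to infinity along the pattern.

Our aim is to prove that the conclusion they wanted is true almost surely in the standard models of a disordered medium. Write $c=c_0+h$ and $\chi=\chi_0+g$, with fixed costs $c_0\ge0$, $\chi_0>0$ and coercive variable costs on two convex cones. Our main result (Theorem \ref{main} and Corollary \ref{value}) is as follows.

\begin{quote}\itshape
Suppose that $c_0\ne\chi_0$, that the player with the smaller fixed cost has a proportional variable cost, and that the other variable cost grows at most proportionally along rays. Let $E$ be a Gaussian or Poisson environment satisfying \textbf{H3} below. Then, in every dimension, almost surely the HJBI QVI satisfies the comparison principle and the game has a value.
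\end{quote}

This covers the new HJBI QVI ($c_0=0$) and the classic one ($c_0>0$). The cones are unrelated and the amplitude of the environment is arbitrary. Free loops may occur, as they do for $c(\xi)=|\xi|$ and $\chi(\eta)=1+|\eta|/2$. Stationarity and ergodicity alone are not sufficient, since one can translate the periodic example at random. Equal fixed costs cannot be allowed either (Proposition \ref{equal}). We do not treat general environments with finite range of dependence.

The proof uses proportionality as a symmetry. Dilating space and payoffs by a factor $k$ close to $1$ preserves proportional costs and changes fixed costs. Each round of an exchange is then tilted by an amount of order $\eps=|k-1|$, so the exchange is decided within a distance of order $1/\eps$. It remains to couple the environment with its own dilation on a ball of that radius. Small errors on average are not enough, because the players can steer towards rare defects. For Gaussian fields we obtain uniformly small errors. For Poisson processes, dilation changes the number of points, by more than its fluctuations when $n\ge3$. We create the additional points inside empty regions, and we prove that the QVI screens the inside of such a region from the outside.

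The closest results we know for games in random media concern lattice models. In the percolation games of A.E. Holroyd, I. Marcovici and J.B. Martin \cite{HMM19}, a draw plays the role of a gap between our two values. They prove that there are no draws on $\Z^2$, and that draws occur on certain lattices in every dimension at least three. Our result has no such restriction on the dimension. G. Garnier and B. Ziliotto \cite{GZ21} and A. Davini et al \cite{DSZ24} study long time averages of oriented games, which is a different question.

Several ideas are borrowed. That disorder can restore uniqueness goes back to Y. Imry and S.K. Ma \cite{IM75} and to M. Aizenman and J. Wehr \cite{AW90}. Y. Bakhtin and D. Dow \cite{BD24} use linear deformations of Poisson environments to study limit shapes. Our Poisson coupling uses canonical paths \cite{DS91}, with points created at a vacancy and then transported, as for kinetically constrained models \cite{CMRT08}. The rescaling of solutions, and the slack in the obstacle after an optimal impulse, are classical devices that also appear in \cite{Y94,ELM21}. No result of \cite{ELM21} is used in the proofs.

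Section 2 contains the assumptions, the game and the QVIs. Section 3 establishes the dynamic programming inequalities. Section 4 gives the viscosity characterization and the two counterexamples. Section 5 studies the effect of a dilation on the QVI and on the environment. Section 6 proves almost sure uniqueness and the existence of the value.

\section{Assumptions and Setting of the Problem}

\subsection{Assumptions}

Fix $n\ge1$ and $\lambda,\Lambda>0$. We write $B_r(x)$ for the open ball and $B_r=B_r(0)$. A continuous function on a convex cone is called \emph{proportional} if it is positively homogeneous of degree one and subadditive.

Assumption \textbf{H1} has two parts.
\begin{itemize}
\item[{$[H_{b,f}]$}] The map $E=(b,f):\R^n\to\R^n\times\R$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz. The set $\mathcal E$ of such maps is compact for locally uniform convergence.
\item[{$[H_{c,\chi}]$}] The impulses lie in closed convex cones $U,V\ne\{0\}$ of $\R^n$. The costs are $c=c_0+h$ on $U$ and $\chi=\chi_0+g$ on $V$, with $c_0\ge0$ and $\chi_0>0$. The functions $h,g$ are continuous and nonnegative, vanish at $0$ and tend to $+\infty$ at infinity. If $c_0=0$, then $h$ is proportional.
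\end{itemize}

Assumption \textbf{H2} is that one of the following holds.
\begin{itemize}
\item[(a)] $c_0<\chi_0$, $h$ is proportional, and $g(k\eta)\le kg(\eta)$ for all $k\ge1$, $\eta\in V$.
\item[(b)] $c_0>\chi_0$, $g$ is proportional, and $h(k\xi)\le kh(\xi)$ for all $k\ge1$, $\xi\in U$.
\end{itemize}
In particular, it holds for any two fixed plus proportional costs with $c_0\ne\chi_0$.

Assumption \textbf{H3} is that $E=\varrho*Z$. Here $\varrho$ is a $C^1$ probability density supported in $B_1$, and the $\R^{n+1}$-valued random field $Z$ is of one of the following two types.
\begin{itemize}
\item[{$[H_G]$}] $Z(x)=\Psi(G(x))$, where $\Psi$ is bounded and Lipschitz and $G$ is a measurable version of
\[
G(x)=\int q(x-y)\,\mathcal W(dy).
\]
Here $\mathcal W$ is a vector-valued white noise and $q\in L^2(\R^n)$ is matrix-valued. With $q_k(x)=k^{n/2}q(kx)$, we require
\begin{equation}\label{kernel}
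\|q_k-q\|_{L^2}^2\,\log\frac1{|k-1|}\longrightarrow0\qquad\text{as }k\to1.
\end{equation}
\item[{$[H_P]$}] $Z(x)=\Psi(\Pi-x)$, where $\Pi$ is a Poisson process of constant intensity $\nu>0$ with independent identically distributed marks. The function $\Psi$ is bounded and measurable, and depends only on the marked points in $B_1$. It changes by at most $C_\Psi|z-z'|$ when one point is moved from $z$ to $z'$ and keeps its mark.
\end{itemize}

Under \textbf{H3}, $E$ is stationary and belongs to $\mathcal E$ for a suitable $\Lambda$. Condition \eqref{kernel} holds if $x\cdot Dq\in L^2$, since then $\|q_k-q\|_{L^2}=O(|k-1|)$. It therefore allows non-integrable correlations, such as those given by $q=(1+|x|^2)^{-s/2}$ with $n/2<s<n$. Condition $[H_P]$ includes bounded Lipschitz functions of a shot noise $\sum_{z\in\Pi}\varphi(x-z)$, with $\varphi$ Lipschitz and supported in $B_1$, and Lipschitz functions of $\min(1,\dist(x,\Pi))$.

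\subsection{Impulse Controls Game Problem}

A control $u\in\mathcal U$ is an empty, finite or infinite sequence $(\tau_m,\xi_m)$ in $[0,\infty)\times U$. Its times are nondecreasing, only finitely many lie in each bounded interval, and $\sum_mc(\xi_m)e^{-\lambda\tau_m}<\infty$. The set $\mathcal V$ is defined in the same way from $V$ and $\chi$. The empty control is denoted by $\emptyset$, and $y_x(0^-)=x$.

\begin{definition}[Non-anticipative strategy]
A map $\beta:\mathcal U\to\mathcal V$ belongs to $\mathcal B$ if, for every $t\ge0$, two controls that agree on $[0,t]$ have images that agree on $[0,t]$. The set $\mathcal A$ of maps $\alpha:\mathcal V\to\mathcal U$ is defined likewise.
\end{definition}

The \emph{lower} and \emph{upper value functions} are
\[
V^-(x)=\inf_{\beta\in\mathcal B}\sup_{u\in\mathcal U}J(x;u,\beta(u)),\qquad
V^+(x)=\sup_{\alpha\in\mathcal A}\inf_{v\in\mathcal V}J(x;\alpha(v),v).
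\]
The game has a value if $V^-=V^+$. In a random environment these are defined for each realization of $E$, which both players know.

\subsection{The HJBI Quasi-Variational Inequalities}

Set
\begin{gather*}
\Hs w(x)=\sup_{\xi\in U}[w(x+\xi)-c(\xi)],\qquad \Hi w(x)=\inf_{\eta\in V}[w(x+\eta)+\chi(\eta)],\\
\F(p)=\min_{\xi\in U,\,|\xi|=1}[h(\xi)-p\cdot\xi],\qquad \mathcal Lw(x,p)=\lambda w(x)-p\cdot b(x)-f(x).
\end{gather*}
We consider the equation
\begin{equation}\label{qvi}
\max\Bigl\{\min\bigl[\mathcal Lw(x,Dw),\ \mathcal Ow(x,Dw)\bigr],\ w(x)-\Hi w(x)\Bigr\}=0\quad\text{in }\R^n,
\end{equation}
where
\[
\mathcal Ow(x,p)=\begin{cases}w(x)-\Hs w(x)&\text{if }c_0>0\quad\text{(classic HJBI QVI)},\\ \F(p)&\text{if }c_0=0\quad\text{(new HJBI QVI)}.\end{cases}
\]

\begin{definition}[Viscosity solution]
A bounded continuous function $w$ is a subsolution (resp. supersolution) if the left side of \eqref{qvi}, with $D\phi(x)$ in place of $Dw$, is nonpositive (resp. nonnegative) whenever $\phi\in C^1(\R^n)$ and $w-\phi$ has a local maximum (resp. minimum) at $x$. We then call $D\phi(x)$ a test gradient. A solution is both a subsolution and a supersolution.
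\end{definition}

If $w$ is continuous and $|w|\le A$, the extrema in $\Hs w$ and $\Hi w$ are attained, at impulses with $h(\xi)\le2A$ and $g(\eta)\le2A$. These operators are therefore continuous under uniformly bounded, locally uniform convergence. By the usual stability argument \cite{BC97}, subsolutions and supersolutions are preserved under such convergence of $w$ and $E$.

\subsection{Preliminary Results}

Put $\theta=\min(1,\lambda/(2\Lambda))$ and $C_0=4\Lambda/\lambda$. Note that $|f(x)-f(x')|\le2\Lambda|x-x'|^\theta$.

\begin{lemma}\label{holder}
Under \textbf{H1}, $|V^\pm|\le\Lambda/\lambda$ and $|V^\pm(x)-V^\pm(x')|\le C_0|x-x'|^\theta$.
\end{lemma}

\begin{proof}
Either player can refrain from acting, which gives the first bound. For fixed controls, Gronwall's lemma gives $|y_x(t)-y_{x'}(t)|\le e^{\Lambda t}|x-x'|$. The two payoffs therefore differ by at most $2\Lambda|x-x'|^\theta\int_0^\infty e^{(\theta\Lambda-\lambda)t}dt\le C_0|x-x'|^\theta$.
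\end{proof}

\begin{lemma}\label{regular}
Assume \textbf{H1}. For every subsolution $w$ and every $\delta>0$, there is a bounded Lipschitz subsolution that is at least $w-C_0\delta^\theta$. For every supersolution $w$, there is a bounded Lipschitz supersolution that is at most $w+C_0\delta^\theta$.
\end{lemma}

\begin{proof}
Let $\varphi(a)=C_0(|a|^2+\delta^2)^{\theta/2}$ and $w^\delta(x)=\max_a[w(x+a)-\varphi(a)]$. This function is bounded, Lipschitz and at least $w-C_0\delta^\theta$.

Let $p$ be a test gradient from above for $w^\delta$ at $x$, and let $a$ attain the maximum. We have $w^\delta\ge w(\cdot+a)-\varphi(a)$, with equality at $x$. Hence $p$ is a test gradient for $w$ at $x+a$. For the same reason, $w^\delta-\Hs w^\delta$ and $w^\delta-\Hi w^\delta$ at $x$ do not exceed the corresponding terms for $w$ at $x+a$.

We also have $w^\delta(z)\ge w(x+a)-\varphi(x+a-z)$, with equality at $z=x$. Thus $p=D\varphi(a)$ and $|a||p|\le\theta\varphi(a)$. It follows that
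\[
\mathcal Lw^\delta(x,p)-\mathcal Lw(x+a,p)\le-\lambda\varphi(a)+\Lambda\theta\varphi(a)+2\Lambda|a|^\theta\le0 .
\]
So $w^\delta$ is a subsolution. For a supersolution, use $\min_a[w(x+a)+\varphi(a)]$.
\end{proof}

\section{Dynamic Programming and Obstacle Inequalities}

In this section and the next, $W$ denotes either $V^-$ or $V^+$. Let $J_T$ be the part of the payoff \eqref{payoff} accrued on $[0,T)$, and put
\[
P_T(x;u,v)=J_T(x;u,v)+e^{-\lambda T}W(y_x(T^-)).
\]

\begin{theorem}[Dynamic programming inequalities]\label{dpp}
Under \textbf{H1}, for all $T>0$, $u_0\in\mathcal U$ and $v_0\in\mathcal V$,
\[
\inf_{v\in\mathcal V}P_T(x;u_0,v)\le W(x)\le\sup_{u\in\mathcal U}P_T(x;u,v_0).
\]
\end{theorem}

\begin{proof}
Let $W=V^-$. The minimizer can follow $v_0$ on $[0,T)$ and then use an almost optimal strategy for the initial state $y_x(T^-)$. That state depends only on $u$ before $T$, so this is a non-anticipative strategy. This proves the upper bound.

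Next, fix $\beta\in\mathcal B$ and consider the controls $u$ that agree with $u_0$ on $[0,T)$. Their images all agree on $[0,T)$ with a single control $v$. After $T$, the map $\beta$ induces a strategy for the game starting from $y_x(T^-)$. Hence $\sup_uJ(x;u,\beta(u))\ge P_T(x;u_0,v)$, which proves the lower bound.

For $V^+$, exchange the roles of the players. The priority rule involves only equal times, so it does not affect these concatenations.
\end{proof}

\begin{lemma}\label{obstacles}
Under \textbf{H1}, $\Hs W\le W\le\Hi W$ in $\R^n$.
\end{lemma}

\begin{proof}
Fix $\eta\in V$. Let $u^\circ$ be $u$ without its impulses at time $0$, and let $\eta v$ be $v$ preceded by $(0,\eta)$. By the priority rule,
\[
J(x;u,\eta v)=\chi(\eta)+J(x+\eta;u^\circ,v).
\]
For $V^-$, associate with $\beta$ the strategy $u\mapsto\eta\beta(u^\circ)$. For $V^+$, associate with $\alpha$ the strategy $v\mapsto\alpha(\eta v)^\circ$. In both cases we obtain $W(x)\le\chi(\eta)+W(x+\eta)$. Thus $W\le\Hi W$.

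Now let $u_0$ be either $\emptyset$ or the single impulse $(0,\xi)$. Put $\iota=1$ if this impulse is present and not cancelled, and $\iota=0$ otherwise. By Lemma \ref{holder}, uniformly in $v$ as $T\to0$,
\begin{equation}\label{lowerP}
P_T(x;u_0,v)\ge-\iota c(\xi)+e^{-\lambda T}\Bigl[W\Bigl(x+\iota\xi+\sum_{\rho_j<T}\eta_j\Bigr)+\sum_{\rho_j<T}\chi(\eta_j)\Bigr]-o(1).
\end{equation}
Iterating $W\le\Hi W$ shows that the bracket is at least $W(x+\iota\xi)$. It is at least $\Hi W(x+\iota\xi)$ if $v$ has an impulse before $T$. Theorem \ref{dpp} therefore gives
\begin{equation}\label{alternative}
W(x)\ge\min\{\Hi W(x),\ W(x+\xi)-c(\xi)\}.
\end{equation}

Suppose that $\Gamma(x):=W(x+\xi)-c(\xi)-W(x)>0$ at some point $x$. By \eqref{alternative}, there is $\eta\in V$ with $W(x)=W(x+\eta)+\chi(\eta)$. Since $W(x+\xi)\le W(x+\xi+\eta)+\chi(\eta)$, we get
\[
\Gamma(x+\eta)\ge\Gamma(x)>0,\qquad W(x+\eta)\le W(x)-\chi_0 .
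\]
Repeating this step contradicts the boundedness of $W$. Hence $\Hs W\le W$.
\end{proof}

\section{Viscosity Characterization}

\subsection{The Value Functions Solve the HJBI Quasi-Variational Inequality}

\begin{theorem}\label{viscosity}
Under \textbf{H1}, $V^-$ and $V^+$ are viscosity solutions of \eqref{qvi}.
\end{theorem}

\begin{proof}
Let $\phi\in C^1$ touch $W$ from below at $x$, and put $p=D\phi(x)$. By Lemma \ref{obstacles}, $\mathcal OW(x,p)\ge0$. When $c_0=0$, this follows from $\phi(x+t\xi)-\phi(x)\le th(\xi)$ for small $t>0$. We may assume $W(x)<\Hi W(x)$. By \eqref{lowerP}, controls $v$ with an impulse before $T$ give $P_T(x;\emptyset,v)\ge\Hi W(x)-o(1)$. For small $T$, Theorem \ref{dpp} thus yields $W(x)\ge P_T(x;\emptyset,\emptyset)$. Replacing $W$ by $\phi$, dividing by $T$ and letting $T\to0$ gives $\mathcal LW(x,p)\ge0$.

Now let $\phi$ touch $W$ from above at $x$, with $p=D\phi(x)$. Since $W\le\Hi W$, it suffices to show that $\mathcal OW(x,p)>0$ implies $\mathcal LW(x,p)\le0$. Uniformly in $u$,
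\begin{equation}\label{upperP}
P_T(x;u,\emptyset)\le e^{-\lambda T}\Bigl[W\Bigl(x+\sum_{\tau_m<T}\xi_m\Bigr)-\sum_{\tau_m<T}c(\xi_m)\Bigr]+o(1).
\end{equation}
If $c_0>0$ and $u$ has an impulse before $T$, the bracket is at most $\Hs W(x)<W(x)$. Hence $W(x)\le P_T(x;\emptyset,\emptyset)$ for small $T$, and we conclude as above.

If $c_0=0$, suppose that $\mathcal LW(x,p)>0$. There are $r,\delta>0$ such that, in $B_{2r}(x)$,
\[
W\le\phi,\qquad \lambda\phi-D\phi\cdot b-f\ge\delta,\qquad D\phi\cdot\xi\le h(\xi)-\delta|\xi|\quad(\xi\in U).
\]
Take $\Lambda T<r$. If $\sum_{\tau_m<T}|\xi_m|\le r$, the trajectory stays in this ball, and the chain rule gives
\[
P_T(x;u,\emptyset)\le W(x)-\delta\int_0^Te^{-\lambda t}dt .
\]
Otherwise, split one impulse into two parallel parts so that an initial group of impulses has total length $r$. This does not change the total cost. Apply Lemma \ref{obstacles} to the remaining impulses, and the inequalities for $\phi$ to the initial group. The bracket in \eqref{upperP} is then at most $W(x)-\delta r$. For small $T$ these two bounds give $\sup_uP_T(x;u,\emptyset)<W(x)$, contrary to Theorem \ref{dpp}.
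\end{proof}

\subsection{Two Games Without a Value}

We use the following identity. If $S(t)$ is a net payment accumulated up to time $t$, its discounted total is $\lambda\int_0^\infty e^{-\lambda t}S(t)\,dt$.

\begin{proposition}\label{periodic}
Let $n=2$, $\lambda=1$, $b=0$, $U=\R_+e_1$ and $V=\R_+e_2$. Let $c(\xi)=c_0+|\xi|$ and $\chi(\eta)=c_0+1+|\eta|$, with $c_0\ge0$. Put $K=c_0+6$ and
\[
\Sigma=\{x:\ x_2\in\Z,\ x_1+x_2\in[0,2]+3\Z\},\qquad f(x)=K\min\bigl(1,4\dist(x,\Sigma)\bigr).
\]
Then $f$ is periodic, \textbf{H1} and \textbf{H2} hold, and $V^-(0)\le1<2\le V^+(0)$.
\end{proposition}

\begin{proof}
Write the state as $y=(y_1,y_2)$. Let the minimizer inspect it at the times $t_m=\tau_m+2^{-m}/K$. At an inspection time $t$ he jumps by $e_2$ if $y(t^-)\notin\Sigma$. The coordinate $y_2$ remains an integer. A jump takes $y_1+y_2$ from $(2,3)+3\Z$ to $(0,1)+3\Z$, hence puts the state back in $\Sigma$. So $y(t)\in\Sigma$ outside $\bigcup_m[\tau_m,t_m)$, and the running payoff is at most $1$.

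The sum $y_1+y_2$ is nondecreasing. Just before the $j$-th jump it exceeds $3j-1$, so $y_1>2j$. Each jump is preceded by a new uncancelled impulse of the maximizer, who has therefore paid at least $j(c_0+2)$ by then. This is exactly the cost of the minimizer's first $j$ jumps. The response is thus admissible, its net accumulated cost is never positive, and $V^-(0)\le1$.

Now let the maximizer inspect the state at time $0$ and at the times $\rho_j+2^{-j}/K$. If $\dist(y(t^-),\Sigma)<1/4$, let $i$ be the integer nearest to $y_2$. He then moves right to the next point where $y_1+i\in5/2+3\Z$. At that point $f=K$. An attempt costs at most $c_0+11/4$, so the response is admissible. A cancelled attempt is followed by another inspection. Hence $f(y(t))=K$ outside a set of times of length at most $1$, and the running payoff is at least $K-1$.

Successive uncancelled moves take place in strictly increasing rows $i\ge0$. Each one after the first starts from $y_1+i\in\{1/2,3/2\}+3\Z$, so it has length at most $2$. After $m\ge1$ such moves, the maximizer has paid at most $mc_0+11/4+2(m-1)$. The minimizer has acted at least $m-1$ times and has raised $y_2$ to at least $m-5/4$. He has therefore paid at least $(m-1)(c_0+1)+m-5/4$. The difference is at most $c_0+3$, so $V^+(0)\ge K-c_0-4=2$.
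\end{proof}

By Theorem \ref{viscosity}, equation \eqref{qvi} has two distinct solutions in this example. Take $c_0=0$ and restrict the maximizer's actions to $U'=[1,\infty)e_1$. All the hypotheses of \cite{ELM21} then hold. Their operator $\inf_{\xi\in U'}[c(\xi)-p\cdot\xi]$ has the same sign as $\F(p)=1-p_1$, so their new HJBI QVI is our equation. The comparison and uniqueness theorems of \cite[Section 5]{ELM21} therefore do not hold as stated.

The second example is the familiar obstruction caused by a free loop.

\begin{proposition}\label{equal}
Let $b=0$, $U=V=\R^n$ and $c=\chi=c_0+|\cdot|$ with $c_0>0$. Under \textbf{H1}, the game has no value if $f(x')-f(x)>\lambda(c_0+|x'-x|)$ for some $x,x'$.
\end{proposition}

\begin{proof}
The minimizer can inspect the state at the times $\tau_m+2^{-m}\delta$ and return it to its initial position whenever it has moved. By the triangle inequality he never pays more than he has received. Letting $\delta\to0$ gives $V^-\le f/\lambda$.

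The maximizer can do the same at the times $\rho_j+2^{-j}\delta$. To keep his attempts bounded, let him stop for good if at an inspection time $t$ the displacement exceeds $2\Lambda/\lambda$. From then on his net receipts exceed $2\Lambda/\lambda$, which covers his remaining loss of at most $2\Lambda e^{-\lambda t}/\lambda$. Hence $V^+\ge f/\lambda$.

A value would thus equal $f/\lambda$, and this contradicts Lemma \ref{obstacles}.
\end{proof}

The condition on $f$ holds with positive probability in every environment satisfying \textbf{H3} whose running gain is not almost surely constant in space, once $\Psi$ is multiplied by a large number.

\section{Dilations of the Inequality and of the Environment}

\subsection{Comparison under a Dilation}

For $A\ge\max(1,\Lambda/\lambda)$, let $\Sub_A(E)$ and $\Super_A(E)$ be the sets of subsolutions and supersolutions in the environment $E$ that are bounded by $A$ and $A$-Lipschitz. They contain the constants $-\Lambda/\lambda$ and $\Lambda/\lambda$, respectively. In this subsection, constants depend only on $A$, $n$, $\lambda$, $\Lambda$ and the costs.

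\begin{theorem}\label{dilation}
Assume \textbf{H1} and \textbf{H2}. There are constants $\ell_0,L,C,\eps_0>0$ and numbers $k=k(\eps)$, with $\eps/2\le|k-1|\le C\eps$ for $0<\eps<\eps_0$, such that the following holds. Let $E_1,E_2\in\mathcal E$, $w_1\in\Sub_A(E_1)$ and $w_2\in\Super_A(E_2)$. Let $D$ be an open set with $0\notin D$. Then
\[
w_1(0)-w_2(0)\le C\eps+\max\{C\Delta,S\},
\]
where, with $\sup\emptyset=-\infty$,
\begin{align*}
\Delta&=\sup\{|E_1(ky)-E_2(y)|:\ y\in B_{L/\eps}\setminus D\},\\
S&=\sup\{w_1(ky)-w_2(y):\ y\in B_{L/\eps}\setminus D,\ \dist(y,D)\le\ell_0\}.
\end{align*}
\end{theorem}

\begin{proof}
\textbf{Step 1. Parameters.} Choose $\ell_0$ so that every impulse with variable cost at most $2A$ has length at most $\ell_0/2$. Put
\[
\gamma=\frac{|\chi_0-c_0|}2,\qquad \kappa=\frac{\chi_0+c_0}2 .
\]
Let $s=1$ in case \textbf{H2}(a) and $s=-1$ in case \textbf{H2}(b). Let $a=\gamma/(8A)$ if $c_0=0$, and $a=0$ otherwise. Define
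\[
\mu=1-s\eps,\qquad k=\frac{1+a\eps}{\mu},
\]
with $\eps_0<1$ so small that $1/2\le k\le2$. We have $k>1$ in case (a) and $k<1$ in case (b). In both cases \textbf{H2} gives
\begin{equation}\label{tilt}
\mu c(k\xi)\ge c(\xi)-s\eps c_0,\qquad \mu\chi(k\eta)\le\chi(\eta)-s\eps\chi_0+a\eps g(\eta).
\end{equation}

Choose $L\ge4$ with $12A\ell_0/L\le\gamma/2$. If $c_0=0$, require also
\begin{equation}\label{choiceL}
12A/L<a\min\{h(\xi):\ \xi\in U,\ |\xi|=1\}.
\end{equation}
Take $\zeta\in C^1$ with $\zeta\ge0$, $\zeta(0)=0$, $\zeta=6A$ outside $B_{L/\eps}$ and $|D\zeta|\le12A\eps/L$. Along a jump of length at most $\ell_0$, the function $\zeta$ changes by at most $\eps\gamma/2$.

In \eqref{tilt}, the dilation helps us along the impulses of one player and works against us along those of the other. We share the net gain between them by means of two $C^1$ functions $\psi_1,\psi_2:\R^n\to[0,1]$.
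\begin{itemize}
\item If $c_0=0$, take $\psi_1=\psi_2=0$.
\item If $0<c_0<\chi_0$, take $\psi_2=0$. Take $\psi_1=0$ on $\{w_1\le\Hs w_1\}$ and $\psi_1=1$ on $\{w_1\ge\Hs w_1+c_0\}$.
\item If $c_0>\chi_0$, take $\psi_1=0$. Take $\psi_2=0$ on $\{w_2\ge\Hi w_2\}$ and $\psi_2=1$ on $\{w_2\le\Hi w_2-\chi_0\}$.
\end{itemize}
The functions $w_1-\Hs w_1$ and $w_2-\Hi w_2$ are $2A$-Lipschitz, so we may assume $|D\psi_i|\le C$.

\textbf{Step 2. Doubling of variables.} For $x\in\R^n$ and $y\notin D$, set
\[
\Phi(x,y)=\mu w_1(kx)-w_2(y)-\frac{|x-y|^2}{2\eps}+\eps\kappa\bigl(\psi_1(kx)+\psi_2(y)\bigr)-\zeta(y).
\]
We have $w_1(0)-w_2(0)\le\Phi(0,0)+A\eps$, so we may assume $\Phi(0,0)>0$. For small $\eps$, $\Phi$ is negative when $|y|\ge L/\eps$ or when $|x-y|$ is large. It therefore has a maximum point $(x,y)$, with $y\in B_{L/\eps}\setminus D$.

Maximality in $x$ gives a test gradient $p_1$ for $w_1$ at $kx$, defined by
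\[
\mu kp_1=\frac{x-y}{\eps}-\eps\kappa kD\psi_1(kx).
\]
Since $|p_1|\le A$, we get $|x-y|\le C\eps$. Hence
\begin{equation}\label{maxPhi}
w_1(0)-w_2(0)\le w_1(ky)-w_2(y)+C\eps .
\end{equation}
This proves the theorem if $\dist(y,D)\le\ell_0$. Assume from now on that $\dist(y,D)>\ell_0$. Then
\[
p_2=\frac{x-y}{\eps}+\eps\kappa D\psi_2(y)-D\zeta(y)
\]
is a test gradient for $w_2$ at $y$, with $|p_2|\le A$ and $|p_1-p_2|\le C\eps$. Moreover, $(x+z,y+z)$ is a competitor in the maximization whenever $|z|\le\ell_0$.

\textbf{Step 3. The minimizer's obstacle is not active.} Suppose that $w_2(y)\ge\Hi w_2(y)$, and let $\eta$ attain the infimum. Then $g(\eta)\le2A$ and $|\eta|\le\ell_0$. The subsolution inequality gives $w_1(kx)\le w_1(kx+k\eta)+\chi(k\eta)$. When $(x,y)$ is replaced by $(x+\eta,y+\eta)$, the sum of the first three terms of $\Phi$ increases by at least
\[
\chi(\eta)-\mu\chi(k\eta)\ge s\eps\chi_0-\eps\gamma/4 .
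\]
In case (a), the fourth term decreases by at most $\eps\kappa$, and $\chi_0-\kappa=\gamma$.

In case (b), $\psi_2(y)=0$. The subadditivity of $g$ gives, for every $\eta'\in V$,
\[
w_2(y+\eta+\eta')+\chi(\eta')\ge\Hi w_2(y)-g(\eta)=w_2(y+\eta)+\chi_0 .
\]
So $\psi_2(y+\eta)=1$. The fourth term increases by $\eps\kappa$, and $\kappa-\chi_0=\gamma$.

After allowing for $\zeta$, the function $\Phi$ increases in both cases by at least $\eps\gamma/4$, which is impossible. The supersolution inequality now yields
\begin{equation}\label{superineq}
\mathcal Lw_2(y,p_2)\ge0,\qquad\mathcal Ow_2(y,p_2)\ge0 .
\end{equation}

\textbf{Step 4. The maximizer's obstacle is not active.} Suppose that $\mathcal Ow_1(kx,p_1)\le0$.

If $c_0=0$, there is a unit vector $\xi\in U$ with $p_1\cdot\xi\ge h(\xi)$, while \eqref{superineq} gives $p_2\cdot\xi\le h(\xi)$. Since $(1+a\eps)p_1-p_2=D\zeta(y)$, we obtain $a\eps h(\xi)\le12A\eps/L$. This contradicts \eqref{choiceL}.

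If $c_0>0$, let $k\xi$ attain the supremum in $\Hs w_1(kx)$, so that $|\xi|\le\ell_0$. By \eqref{superineq}, $w_2(y+\xi)\le w_2(y)+c(\xi)$. When $(x,y)$ is replaced by $(x+\xi,y+\xi)$, the sum of the first three terms of $\Phi$ increases by at least
\[
\mu c(k\xi)-c(\xi)\ge-s\eps c_0 .
\]
In case (b), the fourth term decreases by at most $\eps\kappa$, and $c_0-\kappa=\gamma$.

In case (a), $\psi_1(kx)=0$. The subadditivity of $h$ gives, for every $\xi'\in U$,
\[
w_1(kx+k\xi+\xi')-c(\xi')\le\Hs w_1(kx)+h(k\xi)=w_1(kx+k\xi)-c_0 .
\]
So $\psi_1(kx+k\xi)=1$. The fourth term increases by $\eps\kappa$, and $\kappa-c_0=\gamma$. In both cases $\Phi$ increases by at least $\eps\gamma/2$, again a contradiction.

\textbf{Step 5. Conclusion.} We have shown that $\mathcal Lw_1(kx,p_1)\le0$ in the environment $E_1=(b_1,f_1)$, and that $\mathcal Lw_2(y,p_2)\ge0$ in $E_2=(b_2,f_2)$. Subtracting gives
\[
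\lambda\bigl(w_1(kx)-w_2(y)\bigr)\le p_1\cdot b_1(kx)-p_2\cdot b_2(y)+f_1(kx)-f_2(y)\le C\eps+(A+1)\Delta .
\]
Together with $|x-y|\le C\eps$ and \eqref{maxPhi}, this proves the theorem.
\end{proof}

A region in which the environment is constant screens out the rest of the space.

\begin{lemma}\label{screen}
Assume \textbf{H1} and \textbf{H2}. Suppose that $E\in\mathcal E$ equals a constant $(b_0,f_0)$ on $B_r(x)$, with $r>2L/\eps_0$. Then, for all $w_1\in\Sub_A(E)$ and $w_2\in\Super_A(E)$,
\[
w_1(x)\le f_0/\lambda+C/r,\qquad w_2(x)\ge f_0/\lambda-C/r .
\]
\end{lemma}

\begin{proof}
Translate $x$ to $0$. The constant $f_0/\lambda$ is a solution in the constant environment $(b_0,f_0)$. Apply Theorem \ref{dilation} to that environment and $E$, in both orders, with $D=\emptyset$ and $\eps=2L/r$. In both cases $\Delta=0$.
\end{proof}

\subsection{Coupling the Environment with Its Dilation}

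In this subsection $k=k(\eps)$ satisfies $\eps/2\le|k-1|\le C\eps$. Constants may depend on all fixed parameters, but not on $\eps$.

We begin with Poisson processes. Fix $\delta',r>0$. Tile $\R^n$ by cubic \emph{cells} of side $\ell=\delta'/(2\sqrt n)$. Two points in cells with a common face are then within $\delta'$ of each other. Group the cells into cubic \emph{blocks} of
\[
N=\lceil\log^2(1/\eps)\rceil^n
\]
cells each, and place the tiling so that $0$ is the center of a block.

\begin{lemma}\label{flow}
For small $\eps$, marked Poisson processes of intensities $\nu$ and $\nu k^n$ in a block can be coupled so that, except with probability $Ne^{-c_1N}$, one of the following holds:
\begin{itemize}
\item[(1)] they coincide;
\item[(2)] they differ by moving one point, with its mark, by at most $\delta'$;
\item[(3)] they differ by one extra point $z$, and $B_r(z)$ lies in the block and contains no other point of either process.
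\end{itemize}
Here $c_1>0$ does not depend on $\eps$. Moreover, the probability of (1) tends to $1$ as $\eps\to0$.
\end{lemma}

\begin{proof}
We first couple the vectors $\sigma\in\{0,1,2,\dots\}^N$ of cell counts. Write $|\sigma|=\sum_i\sigma_i$, and let $\pi_t$ be the law of $N$ independent Poisson variables of mean $t$. Let $t_-<t_+$ be the two numbers $\nu\ell^n$ and $\nu k^n\ell^n$, so that $t_+-t_-\le C\eps$. With $m(\sigma)=\int_{t_-}^{t_+}\pi_t(\sigma)\,dt$, differentiation in $t$ gives
\begin{equation}\label{derivative}
\pi_{t_+}-\pi_{t_-}=\sum_\sigma m(\sigma)\sum_{i=1}^N(\delta_{\sigma+e_i}-\delta_\sigma).
\end{equation}

Call $\sigma$ \emph{good} if $|\sigma|\le N^2$ and there is a cell $j(\sigma)$ whose $r$-neighborhood lies in the block and meets only empty cells. The block contains a number of order $N$ of disjoint cubes of cells, of a fixed size large enough to contain such a neighborhood. These cubes are empty independently, each with probability bounded below. Also $\pi_t(|\sigma|>N^2)\le e^{-N^2+2tN}$. Hence, for some $c_1>0$ and all small $\eps$,
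\begin{equation}\label{bad}
\pi_t(\sigma\text{ is not good})\le e^{-c_1N},\qquad t_-\le t\le t_+ .
\end{equation}
For good $\sigma$ we have $\pi_t(\sigma)\le(t_+/t_-)^{N^2}\pi_{t_-}(\sigma)\le2\pi_{t_-}(\sigma)$. Thus $m(\sigma)\le C\eps\,\pi_{t_-}(\sigma)$.

For each good $\sigma$ and each cell $i$, choose a self-avoiding chain $j_0=j(\sigma),j_1,\dots,j_l=i$ of cells in the block, consecutive ones sharing a face. Send the mass $m(\sigma)$ along the path
\[
\sigma\to\sigma+e_{j_0}\to\sigma+e_{j_1}\to\dots\to\sigma+e_{j_l}.
\]
Its first step creates a point in an empty region, and each later step moves one point to a neighboring cell. Let $Q(\tau,\tau')$ be the total mass sent along the step $\tau\to\tau'$.

A path through $\tau$ starts at $\tau$ or at some $\tau-e_j$, and each good vector starts $N$ paths. Since $\pi_{t_-}(\tau-e_j)=\pi_{t_-}(\tau)\tau_j/t_-$, we obtain
\begin{equation}\label{outflow}
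\sum_{\tau'}Q(\tau,\tau')\le C\eps N\Bigl(1+\frac{N^2+1}{t_-}\Bigr)\pi_{t_-}(\tau)\le C\eps N^3\pi_{t_-}(\tau).
\end{equation}
As $\eps N^3\to0$, the right side is at most $\pi_{t_-}(\tau)$ for small $\eps$.

Draw $\sigma^-$ from $\pi_{t_-}$. Move it to $\tau'$ with probability $Q(\sigma^-,\tau')/\pi_{t_-}(\sigma^-)$, and leave it unchanged with the remaining probability. The contributions along each path telescope. The law of the result is therefore $\pi_{t_-}$ plus the part of the sum \eqref{derivative} that comes from good $\sigma$. By \eqref{bad}, this law is within $Ne^{-c_1N}$ of $\pi_{t_+}$ in total variation. A maximal coupling gives a vector $\sigma^+$ of law $\pi_{t_+}$ that equals the result except with that probability. By \eqref{outflow},
\[
\mathbb P(\sigma^+\ne\sigma^-)\le C\eps N^3+Ne^{-c_1N}\longrightarrow0 .
\]

Given the two count vectors, place the points uniformly in their cells with independent marks. Use the same marked points for the counts common to both vectors, and let a moved point keep its mark. Each configuration then has the required Poisson law, and the three alternatives follow.
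\end{proof}

\begin{theorem}\label{coupling}
Assume \textbf{H3}, and fix $\delta>0$, $L\ge1$ and $r\ge48$. For small $\eps$, there are coupled environments $E_1,E_2$, each with the law of $E$, and a random open set $D$, such that with probability tending to $1$ as $\eps\to0$:
\begin{itemize}
\item[(i)] $0\notin D$;
\item[(ii)] $|E_1(ky)-E_2(y)|\le\delta$ for all $y\in B_{L/\eps}\setminus D$;
\item[(iii)] if $y\notin D$ and $\dist(y,D)\le r/6$, then $E_1$ on $B_{r/4}(ky)$ and $E_2$ on $B_{r/4}(y)$ are equal to the same constant.
\end{itemize}
\end{theorem}

\begin{proof}
Put $R=L/\eps$. If $E_i=\varrho*Z_i$, a change of variables gives
\begin{equation}\label{mollify}
|E_1(ky)-E_2(y)|\le C\eps+\|\varrho\|_\infty\int_{B_1(y)}|Z_1(kx)-Z_2(x)|\,dx .
\end{equation}

\emph{The Gaussian case.} Take $D=\emptyset$. Define $G_k$ from the kernel $q_k$ and the same white noise as $G$. The field $x\mapsto G_k(x/k)$ has the covariance of $G$. We may therefore set $Z_1(kx)=\Psi(G_k(x))$ and $Z_2(x)=\Psi(G(x))$.

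Let $\omega=\|q_k-q\|_{L^2}$, using the Euclidean norm on matrices. For each $x$, the centered Gaussian vector $G_k(x)-G(x)$ has second moment $\omega^2$. Hence
\[
\mathbb E\exp\bigl(|G_k(x)-G(x)|^2/(4\omega^2)\bigr)\le\sqrt2 .
\]
By Jensen's inequality, the same bound holds when $|G_k(x)-G(x)|$ is replaced by its average over any ball. Choose at most $CR^n$ balls of radius $2$ such that each $B_1(y)$, $y\in B_R$, lies in one of them. For any $\delta'>0$, the probability that one of the corresponding averages exceeds $\delta'$ is at most
\[
CR^n\exp\bigl(-\delta'^2/(4\omega^2)\bigr).
\]
This tends to $0$ by \eqref{kernel}. Since $\Psi$ is Lipschitz, \eqref{mollify} gives (ii) if $\delta'$ is small enough.

\emph{The Poisson case.} Apply Lemma \ref{flow} independently in all blocks. This gives processes $P_1$ and $P_2$ of intensities $\nu k^n$ and $\nu$. Define $Z_1$ from the dilated process $kP_1$, which has intensity $\nu$, and $Z_2$ from $P_2$.

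At most $C\eps^{-n}$ blocks meet $B_{2R}$, and $\eps^{-n}Ne^{-c_1N}\to0$. With probability tending to $1$, each of these blocks satisfies (1), (2) or (3), and the central block satisfies (1). With probability tending to $1$, we also have
\[
\#\bigl(P_1\cap B_3(y)\bigr)\le\eps^{-1/2}\qquad\text{for all }y\in B_R,
\]
by a union bound and the exponential tail of the Poisson law. We work on these events. Let $D$ be the union of the balls $B_{r/2}(z)$ over the extra points $z$ in the blocks meeting $B_{2R}$. Then (i) holds.

Let $y\in B_R\setminus D$ and $x\in B_1(y)$. In passing from $P_1-x$ to $k(P_1-x)$, only the points in $B_2$ matter, and each of them moves by at most $C\eps$. So $\Psi$ changes by at most $C\eps^{1/2}$. The ball $B_1(x)$ contains no extra point and meets at most $2^n$ blocks. Therefore
\[
|Z_1(kx)-Z_2(x)|\le C\eps^{1/2}+2^nC_\Psi\delta' .
\]
Again \eqref{mollify} gives (ii) if $\delta'$ is small enough.

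Finally, let $y$ be as in (iii). Then $r/2\le|y-z|\le2r/3$ for some extra point $z$. By (3), the ball $B_{r/3}(y)$ contains no point of $P_1$ or $P_2$. Hence $E_2=\Psi(\emptyset)$ on $B_{r/3-2}(y)$, and $E_1=\Psi(\emptyset)$ on $B_{kr/3-2}(ky)$. Both radii exceed $r/4$ for small $\eps$.
\end{proof}

\section{Almost Sure Uniqueness of the Viscosity Solution}

We can now combine the two effects of a dilation.

\begin{theorem}[Comparison Theorem]\label{main}
Under \textbf{H1}, \textbf{H2} and \textbf{H3}, the following holds with probability one. Every bounded continuous subsolution $w_1$ and every bounded continuous supersolution $w_2$ of \eqref{qvi} satisfy $w_1\le w_2$ in $\R^n$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Extremal functions.} For integers $A\ge\max(1,\Lambda/\lambda)$, set
\[
\overline w_A(x;E)=\max_{w\in\Sub_A(E)}w(x),\qquad\underline w_A(x;E)=\min_{w\in\Super_A(E)}w(x).
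\]
By stability and the Arzel\`a-Ascoli theorem, the set of pairs $(E,w)$ with $E\in\mathcal E$ and $w\in\Sub_A(E)$ is compact. The same holds for supersolutions. The extrema are therefore attained, and they are semicontinuous, hence measurable, functions of $E$.

Let $\overline w=\sup_A\overline w_A$ and $\underline w=\inf_A\underline w_A$. Both limits are monotone. By Lemma \ref{regular}, every subsolution is at most $\overline w$ and every supersolution is at least $\underline w$. Theorem \ref{viscosity} then gives
\begin{equation}\label{order}
\underline w\le V^-\le\overline w .
\end{equation}

\textbf{Step 2. The reverse inequality in expectation.} Fix $A$, and take $\ell_0,L,\eps_0$ and $k(\eps)$ from Theorem \ref{dilation}. Fix $\delta>0$ and $r>\max(48,6\ell_0,8L/\eps_0)$. Let $E_1,E_2,D$ be given by Theorem \ref{coupling}.

Suppose that properties (i)--(iii) hold, and take any $w_1\in\Sub_A(E_1)$ and $w_2\in\Super_A(E_2)$. In the notation of Theorem \ref{dilation}, property (ii) gives $\Delta\le\delta$. Property (iii) and Lemma \ref{screen} give $S\le C/r$. Hence
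\[
\overline w_A(0;E_1)-\underline w_A(0;E_2)\le C(\eps+\delta+1/r),
\]
where $C$ does not depend on $\eps$, $\delta$ or $r$. On the complementary event, whose probability tends to $0$, the left side is at most $2A$.

Both $E_1$ and $E_2$ have the law of $E$. We take expectations, let $\eps\to0$, and then let $\delta\to0$ and $r\to\infty$. This gives
\[
\mathbb E\,\overline w_A(0;E)\le\mathbb E\,\underline w_A(0;E).
\]
Since $\overline w_A\ge-\Lambda/\lambda$ and $\underline w_A\le\Lambda/\lambda$, monotone convergence yields
\[
-\Lambda/\lambda\le\mathbb E\,\overline w(0;E)\le\mathbb E\,\underline w(0;E)\le\Lambda/\lambda .
\]

\textbf{Step 3. Conclusion.} Together with \eqref{order}, this shows that $\overline w(0;E)=\underline w(0;E)$ almost surely. By stationarity, almost surely $\overline w=\underline w$ at all points with rational coordinates. On this event, any subsolution and any supersolution satisfy $w_1\le\overline w=\underline w\le w_2$ at those points. By continuity, $w_1\le w_2$ everywhere.
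\end{proof}

\begin{corollary}\label{value}
Under \textbf{H1}, \textbf{H2} and \textbf{H3}, almost surely $V^-=V^+$, and this common value is the unique bounded continuous viscosity solution of the HJBI QVI \eqref{qvi}.
\end{corollary}

\begin{proof}
Combine Theorems \ref{viscosity} and \ref{main}.
\end{proof}

The exceptional null set may depend on the costs. Outside it, the value is insensitive to distant parts of the environment, and the new HJBI QVI is the limit of the classic ones.

\begin{corollary}
Under \textbf{H1}, \textbf{H2} and \textbf{H3}, the following statements hold almost surely.
\begin{itemize}
\item[(i)] Let $E_j\in\mathcal E$ be any environments that agree with $E$ on $B_j$. Their lower and upper values converge locally uniformly to the value for $E$.
\item[(ii)] Suppose that $c_0=0$. The lower and upper values for the costs $(\delta+h,\chi)$ converge locally uniformly, as $\delta\downarrow0$, to the unique solution of the new HJBI QVI.
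\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{holder}, both families are relatively compact. By Corollary \ref{value}, it suffices to show that every limit point $W$ solves \eqref{qvi}. In (i), this is stability.

In (ii), write $W=\lim W_j$, with fixed costs $\delta_j\downarrow0$. Lemma \ref{obstacles} gives $W\le\Hi W$ and $W(x+\xi)-W(x)\le h(\xi)$ for all $x$ and all $\xi\in U$. Hence $\F(p)\ge0$ for every test gradient from below. Where $W<\Hi W$, the inequality $\mathcal LW\ge0$ passes to the limit. So $W$ is a supersolution.

Suppose that $W-\phi$ has a strict local maximum at $x$, with $\F(D\phi(x))>0$ and $\mathcal LW(x,D\phi(x))>0$. Let $x_j\to x$ be local maximum points of $W_j-\phi$, taken over a fixed small ball. For large $j$, the subsolution inequality provides a bounded sequence $\xi_j\in U$ with
\[
W_j(x_j+\xi_j)-W_j(x_j)\ge\delta_j+h(\xi_j).
\]
The $\xi_j$ stay away from $0$. Indeed, for small $\xi_j$ the left side is at most $\phi(x_j+\xi_j)-\phi(x_j)\le h(\xi_j)$. A limit point $\xi\ne0$ thus satisfies $W(x+\xi)-W(x)\ge h(\xi)$. Since $W(x+\xi)-W(x+t\xi)\le(1-t)h(\xi)$ for $0<t<1$, we get $W(x+t\xi)-W(x)\ge th(\xi)$. Hence $D\phi(x)\cdot\xi\ge h(\xi)$, which contradicts $\F(D\phi(x))>0$.
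\end{proof}

\end{document}
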